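\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}

\title{A Quasi-Polynomial Time Algorithm for Learning General Halfspaces\\ with Massart Noise under Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

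We consider learning a general halfspace, whose boundary need not pass through the mean of the data, when each label is flipped with an unknown, point-dependent probability of at most $1/2$. \emph{We show that under every log-concave distribution one can find a halfspace of error $\opt+\eps$ in time $d^{\polylog(1/\eps)}$.} Statistical Query algorithms need quasi-polynomial time for this task even under the Gaussian distribution, which was the only marginal with a comparable upper bound. If both classes have constant probability and the noise satisfies the Tsybakov condition, we obtain running time $\poly(d/\eps)$.

We follow the certificate-based ``win-win'' strategy that Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ20} developed for homogeneous halfspaces. The new obstacle is that a log-concave distribution can end abruptly just behind the decision boundary, in which case low-degree certificates do not exist. \emph{Our main technical result is that whenever they do not exist, the normal vector of the target can be approximated from low-degree moments.} Its proof extends to all degrees the thin-shell bound of~\cite{DKKTZ20} on the spectrum of the Chow parameters.

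\section{Introduction}

This paper determines the complexity of learning general halfspaces with Massart noise under log-concave marginals, up to the power of the logarithm in the exponent. We begin with the problem and its history.

\subsection{Background}

A (general) halfspace is a function $f(x)=\sgn(\ell(x))$, where $\ell:\R^d\to\R$ is affine. It is \emph{homogeneous} if $\ell(0)=0$. We work in the following noise model.

\begin{definition}[Learning with Massart Noise]\label{def:model}
Let $\mu$ be an unknown distribution on $\R^d$, let $f$ be an unknown halfspace, and let $\eta:\R^d\to[0,1/2]$ be an unknown function. An example $(x,y)$ is obtained by drawing $x\sim\mu$, and setting $y=-f(x)$ with probability $\eta(x)$ and $y=f(x)$ otherwise. Given independent examples, the learner must output a hypothesis whose misclassification error is at most $\opt+\eps$, where $\opt=\pr[f(x)\ne y]$.
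\end{definition}

The only assumption on the labels is thus that some halfspace is Bayes optimal. Two special cases have received particular attention. The noise is \emph{bounded} if $\eta(x)\le\eta$ for a constant $\eta<1/2$~\cite{MN06}. It satisfies the \emph{$(\alpha,A)$-Tsybakov condition} if $\pr[\eta(x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}$ for all $0<t\le1/2$~\cite{Tsy04}. Bounded noise satisfies this condition with $\alpha=1/2$ and $A=2/(1-2\eta)$.

For homogeneous halfspaces and isotropic log-concave marginals, polynomial-time algorithms are known both for bounded noise~\cite{ABHZ16,DKTZ20a} and for Tsybakov noise~\cite{DKKTZ20}. These hypotheses force the boundary to pass through the mean of $\mu$. The restriction cannot be removed by appending a constant coordinate, since the resulting distribution is not centered, and removing it changes the complexity of the problem.

For the Gaussian distribution, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ22} quantified this change. With bounded noise, they learn general halfspaces in time $d^{O_\eta(\log(1/p))}\poly(1/\eps)$, where $p$ is the probability of the smaller class, or $\eps$ if that is larger. In the full model of Definition~\ref{def:model} they obtain time $O_\eps(1)\,d^{O(\log(1/\eps))}$. They also prove Statistical Query (SQ) lower bounds of $d^{\Omega(\log(1/p))}$ and $d^{\Omega(\log(1/\eps))}$ for the two settings.

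To our knowledge, it has remained open whether anything similar is possible for log-concave marginals. The available route to error $\opt+\eps$ is agnostic $L_1$-regression~\cite{KKMS08}, whose cost for this family is $d^{2^{\poly(1/\eps)}}$ (see~\cite{DKM26}). Better agnostic learners cannot close the gap in the SQ model, where they require complexity $d^{\poly(1/\eps)}$ already for the Gaussian~\cite{DKZ20,GGK20}.

\subsection{Our Contributions}

We resolve this question. Throughout, $d\ge2$ and log-concave distributions have a density. They need not be isotropic or known to the learner.

\begin{theorem}[Learning General Massart Halfspaces]\label{thm:main}
In the model of Definition~\ref{def:model}, let $\mu$ be log-concave. There is an algorithm with sample complexity and running time $d^{\polylog(1/\eps)}$ that, with probability at least $0.99$, outputs a halfspace of misclassification error at most $\opt+\eps$.
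\end{theorem}

By the lower bounds of~\cite{DKKTZ22}, SQ algorithms can improve only the power of the logarithm. We have not optimized this power, and it is much larger than the power $1$ known for the Gaussian.

Under the Tsybakov condition, the super-polynomial cost depends only on the imbalance between the classes.

\begin{theorem}[Learning General Tsybakov Halfspaces]\label{thm:tsy}
Fix $\alpha\in(0,1)$. Suppose that $\mu$ is log-concave, the noise satisfies the $(\alpha,A)$-Tsybakov condition, and $f$ takes each value with probability at least $p$. There is an algorithm that, given $A,p,\eps$, has sample complexity and running time $d^{\polylog(A/p)}\poly(1/\eps)$, and with probability at least $0.9$ outputs a halfspace $\hat f$ with $\pr[\hat f(x)\ne f(x)]\le\eps$.
\end{theorem}

For constant $p$ and $A$ this is polynomial time, and it covers bounded noise.

\begin{remark}[Dependence on the KLS Bound]
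We use the dimension-free Poincar\'e inequality for log-concave measures from the recent preprints~\cite{BKL26,BK26}, and we track its constant in the proofs. With Klartag's published logarithmic bound~\cite{Kla23} in its place, the two running times become $2^{\polylog(d/\eps)}$ and $2^{\polylog(dA/p)}\poly(1/\eps)$. Quasi-polynomial learnability therefore does not rely on those preprints.
\end{remark}

\subsection{Overview of Techniques}

Let $h(x)=\E[y\mid x]$. The certificate framework of~\cite{DKTZ20b,DKKTZ20} reduces learning to refuting a suboptimal hypothesis with a non-negative reweighting of the space. After conditioning on one side of the hypothesis, the task is as follows. The function $h$ is non-positive on an unknown cap $\{w\cdot x\ge b\}$ and non-negative elsewhere, and its negative part has mass $\gamma\approx\eps$. We must find $T\ge0$ with $\E[hT]<0$.

One can search efficiently over squares of low-degree polynomials, but this family is too small. Let $\mu$ be uniform on a cube, and let $h=-1$ on a layer of mass $\gamma$ along one facet and $h=1$ elsewhere. The square of a degree-$n$ polynomial puts at most an $(n+1)^2\gamma$ fraction of its weight on the layer, so degree $\Omega(\gamma^{-1/2})$ is needed. In this example, however, $w$ is a conspicuously non-Gaussian direction of $\mu$. We show that a similar alternative is always available.

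We build on two ideas of~\cite{DKKTZ20}. The first is to maintain a guess $v$ for the hidden direction, and to prove that at each step either a certificate exists or $v$ can be improved. The second is that variance bounds for log-concave measures restrict the spectrum of the Chow parameters, so that a random vector suffices to extract a useful direction from them. That work applies the second idea in degree two. We apply it in polylogarithmic degree, both to the Chow tensors of the labels and to the cumulant tensors of $\mu$.

Our dichotomy concerns the residual $u=w-v$. Call $u$ \emph{flat} if contracting any of these tensors with $j$ copies of $u$ makes it exponentially small in $j$.
\begin{enumerate}
\item If $u$ is not flat, consider the first $j$ at which the decay fails. Contracting that tensor with $j$ random Gaussian vectors reveals, with inverse quasi-polynomial probability, a direction correlated with $u$. This improves $v$.
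\item If $u$ is flat, then $u\cdot x$ behaves like a Gaussian far into its tails, and the tilt $e^{\lambda u\cdot x}$ is close to the square of a low-degree polynomial. If $w\cdot u$ is not small, the tilt moves almost all the mass into the cap, and flatness of the Chow tensors shows that $h$ does not vanish there. This gives a certificate. If $w\cdot u$ is small, then either $v$ is close to $w$ or shrinking $v$ improves it.
\end{enumerate}
When $v$ is close to $w$, we condition on a band around the guessed boundary and start again. Each band halves the total mass and keeps almost all of the negative mass, unless the region beyond it is itself a certificate. Hence there are only $O(\log(1/\gamma))$ rounds.

\subsection{Related Work}

The closest works are~\cite{DKKTZ20,DKKTZ22}. Squares of polynomials were introduced as certificates in~\cite{DKTZ20b}, and polynomial approximations of exponential tilts were used for the Gaussian in~\cite{DKKTZ22}. A related reduction to certificates appears in~\cite{CKMY20}. Without distributional assumptions, bounded noise can be handled to error $\eta+\eps$~\cite{DGT19}, which may be far above $\opt+\eps$. Quasi-polynomial complexity also arises in reliable learning under Gaussian marginals~\cite{DIKM26}.

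For log-concave marginals, Diakonikolas, Kane and Ma~\cite{DKM26} learn general halfspaces, and functions of several halfspaces, to error $(1+c)\opt+\eps$ under adversarial noise, for any constant $c>0$. See also~\cite{Zhe26} for proper agnostic learning. A guarantee of this form does not identify the target, and it can be met by a constant hypothesis when one class is rare. The algorithm of~\cite{DKM26} also combines isoperimetry with moment tensors and recursion on convex regions.

Several of our tools come from elsewhere. The use of the Poincar\'e inequality on Appell-type polynomials appears in~\cite{KS17,LL22}, and these polynomials and cumulants play a central role in~\cite{BK26}. Random contraction is a standard device in tensor decomposition~\cite{MSS16,SS17}. Splitting a direction into a guessed part and a nearly Gaussian part was used in~\cite{BKRTV24} to certify anti-concentration of product-like distributions, where the guessed part is sparse.

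\subsection{Structure of This Paper}

Section~\ref{sec:prelim} fixes notation and standard facts. Section~\ref{sec:cert} gives the certificate algorithm. Sections~\ref{sec:learn} and~\ref{sec:tsy} prove Theorems~\ref{thm:main} and~\ref{thm:tsy}. Routine estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the norm of $L^r(\mu)$, and $h_\pm=\max(\pm h,0)$. The letters $c,C$ denote positive universal constants. Running time counts arithmetic operations on real numbers. A distribution is \emph{$\iota$-isotropic} if its mean has norm at most $\iota$ and its covariance is within $\iota$ of the identity in operator norm.

Log-concavity is preserved by affine maps and by conditioning on convex sets. With high constant probability, $\poly(d/\iota)$ samples yield an affine map that makes a log-concave distribution $\iota$-isotropic.

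\begin{fact}[\cite{LV07,CW01}]\label{fact:lc}
Let $\mu$ be log-concave and let $q\neq0$ be affine.
\begin{enumerate}
\item $\pr[|q|>t\|q\|_2]\le e^{2-t}$ and $\pr[|q|\le t\|q\|_2]\le Ct$ for all $t>0$.
\item $\pr[q\ge\E q]\ge1/e$. If $q$ is not constant, its density is at most $\mathrm{Var}(q)^{-1/2}$.
\item Every polynomial $P$ of degree at most $n$ has $\|P\|_4\le(Cn)^n\|P\|_2$.
\item If $\mu$ is isotropic with density $F$, then $F(z)\ge e^{-Cd}\max(1,\sup F)$ for $|z|\le1/9$.
\end{enumerate}
\end{fact}

For any $J:\R^d\to[0,1]$, taking $t=\E J/(2C)$ in Item 1 gives
\begin{equation}\label{eq:anti}
\E[J\,|q|]\ \ge\ c\,(\E J)^2\,\|q\|_2 .
\end{equation}

Let $\psi\ge1$ be such that every log-concave distribution on $\R^d$ with covariance at most $2I$ satisfies $\mathrm{Var}(P)\le\psi^2\,\E|\nabla P|^2$ for all polynomials $P$.

\begin{fact}[Poincar\'e Inequality]\label{fact:kls}
One can take $\psi=O(\sqrt{\log d})$~\cite{Kla23}, and in fact $\psi=O(1)$~\cite{BKL26,BK26}.
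\end{fact}

For a symmetric tensor $K$ of order $l$, let $K[u_1,\dots,u_j]$ be its contraction with $j$ vectors, and let $K[u^j]$ be its contraction with $j$ copies of $u$. For $l\ge2$, let $\fl K$ be the largest operator norm of $K$ viewed as a $d^a\times d^{l-a}$ matrix, over $1\le a\le l-1$. We call these matrices its \emph{flattenings}. Then $\fl K\le\|K\|_F$ and $|K[u_1,\dots,u_l]|\le\fl K\prod_i|u_i|$. For $l\ge3$ we also have $\fl{K[u]}\le|u|\,\fl K$. A Gaussian vector does much better than its length suggests.

\begin{lemma}[Gaussian Contraction]\label{lem:contract}
If $K$ is symmetric of order $l\ge3$ and $g\sim N(0,I)$, then $\E\fl{K[g]}\le\sqrt{2\log(2ld^l)}\,\fl K$.
\end{lemma}
\begin{proof}
For $d_1\times d_2$ matrices $M_i$, the matrix Gaussian series bound~\cite[Theorem 4.1.1]{Tro15} states that
\[
\E\Big\|\sum_i g_iM_i\Big\|\le\sqrt{2V\log(d_1+d_2)},\qquad V=\max\Big(\Big\|\sum_i M_iM_i^\top\Big\|,\Big\|\sum_i M_i^\top M_i\Big\|\Big).
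\]
Let $M_i$ be the direct sum of all flattenings of $K[e_i]$, where $e_i$ is the $i$-th basis vector. Every block of the two sums in $V$ is a Gram matrix of a flattening of $K$. Hence $V\le\fl K^2$.
\end{proof}

\section{Finding a Certificate}\label{sec:cert}

In this section we locate a region on which the labels are negative on average.

\begin{definition}[$\gamma$-Instance]
A distribution of labeled examples is a \emph{$\gamma$-instance} if its marginal $\mu$ is log-concave and $h(x)=\E[y\mid x]$ has two properties. First, $\E h_-\ge\gamma$. Second, for some unit vector $w$ and some $b\in[-\infty,\infty)$, almost everywhere $h\le0$ on the cap $\{w\cdot x\ge b\}$ and $h\ge0$ outside it.
\end{definition}

\paragraph{Main Result of this Section.} We assume that $\gamma$ is below a small universal constant and write $L=\log(1/\gamma)$.

\begin{theorem}[Certificate Algorithm]\label{thm:cert}
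There are a number $\tau=\exp(-\poly(\psi L))$ and an algorithm with running time $d^{\poly(\psi L)}\polylog(1/\delta)$ with the following guarantee. Given samples from a $2\gamma$-instance, with probability at least $1-\delta$ it outputs $T:\R^d\to[0,1]$ such that $\E[y\,T(x)]\le-\tau$. The function $T$ can be evaluated within the same time bound.
\end{theorem}

\subsection{Intuition and Roadmap of the Proof}

We use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\rho=\frac1{200L},\qquad B=4\psi,\qquad \beta=\frac1{800B},\qquad \lambda_0=\Big(\frac{10^5\psi L}{\rho^2}\Big)^2,\\
S=10^6\lambda_0^2,\qquad n=\lceil10S\rceil,\qquad \omega=\Big(\frac{\beta}{2\lambda_0}\Big)^3,\qquad \zeta=\frac{\gamma^5}{12n}.
\end{gathered}
\end{equation}
Here $\rho$ is the accuracy to which we seek $w$, $\lambda_0$ is the strength of the tilt, $n$ is the degree of the certificate, and $\omega$ is the rate of decay in the definition of flatness. Note that $n$ and $1/\omega$ are $\poly(\psi L)$. A \emph{polynomial certificate} is a non-zero polynomial $P$ of degree at most $n$ with $\E[hP^2]\le-\zeta\,\E P^2$.

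\begin{proposition}[Win-Win]\label{prop:winwin}
Consider a $\gamma$-instance with a $(\rho^2/4)$-isotropic marginal. At least one of the following holds.
\begin{enumerate}
\item There is a polynomial certificate.
\item We have $|b|\le4L$, and Algorithm 1 below outputs $v$ with $|v-w|\le\rho$ with probability at least $d^{-\poly(\psi L)}$.
\end{enumerate}
Algorithm 1 runs in time $d^{\poly(\psi L)}$.
\end{proposition}

Section~\ref{ssec:chow} defines and bounds the tensors. Sections~\ref{ssec:flat} and~\ref{ssec:nonflat} treat flat and non-flat residuals. Section~\ref{ssec:zoom} applies the proposition to a sequence of bands.

Until then, we fix an instance as in the proposition. Fact~\ref{fact:lc} gives $\pr[|w\cdot x|>4L]\le\gamma/4$. The cap has mass at least $\gamma$, so $b\le4L$. If $b<-4L$, then $\E h\le-3\gamma/4$ and $P=1$ is a polynomial certificate. We therefore assume $|b|\le4L$.

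\subsection{The Spectrum of the Chow and Cumulant Tensors}\label{ssec:chow}

We first extract a small signal from the labels. For $q=b-w\cdot x$ we have $hq=|h||q|$, so \eqref{eq:anti} gives $\E[hq]\ge c\gamma^2\|q\|_2$. Hence the vector $\E[y\,(1,x)]$ has length $\Omega(\gamma^2)$. We estimate its direction from $\poly(d/\gamma)$ samples, and let $a(x)$ be half the inner product of $(1,x)$ with that direction. With high constant probability,
\[
\|a\|_2\le1\qquad\text{and}\qquad \E\phi\ge\gamma^3,\quad\text{where }\phi=ha .
\]

Define the cumulants $\kappa_l$, the Appell polynomials $H_l(x)$, and the Chow tensors $\chi_l$, all symmetric of order $l$, by
\[
\log\E e^{\theta\cdot x}=\sum_{l\ge1}\frac{\kappa_l[\theta^l]}{l!},\qquad
\frac{e^{\theta\cdot x}}{\E e^{\theta\cdot x}}=\sum_{l\ge0}\frac{H_l(x)[\theta^l]}{l!},\qquad
\chi_l=\E[\phi(x)H_l(x)].
\]
These are identities of formal power series in $\theta$. For the standard Gaussian, $H_l$ is the Hermite tensor.

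\begin{lemma}\label{lem:spectrum}
We have $\|\chi_l\|_F\le l!\,\psi^l$ for $l\ge0$, and $\fl{\kappa_l}\le l!\,(2\psi)^l$ for $l\ge2$.
\end{lemma}
\begin{proof}
Let $U$ be a symmetric tensor of order $l\ge1$. The generating function shows that $\E H_l=0$ and $\partial_i\langle H_l,U\rangle=l\,\langle H_{l-1},U[e_i]\rangle$. Since $\sum_i\|U[e_i]\|_F^2=\|U\|_F^2$ and $H_0=1$, the Poincar\'e inequality and induction give
\begin{equation}\label{eq:appell}
\|\langle H_l,U\rangle\|_2\le l!\,\psi^l\,\|U\|_F .
\end{equation}
This extends to all $U$ by symmetrization. As $\|\phi\|_2\le1$, the first bound follows from Cauchy--Schwarz.

For the second bound, view $Q_{j,k}=\E[H_j\otimes H_k]/(j!\,k!)$ as a $d^j\times d^k$ matrix. By \eqref{eq:appell}, its operator norm is at most $\psi^{j+k}$. Multiply the generating functions of $H_l$ at $\theta$ and $\theta'$, take the expectation, and take the logarithm. This gives
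\[
\sum_{j,k\ge1}\frac{\kappa_{j+k}[\theta^j,\theta'^k]}{j!\,k!}
=\log\Big(1+\sum_{j,k\ge1}\langle\theta^{\otimes j},Q_{j,k}\,\theta'^{\otimes k}\rangle\Big).
\]
Compare the terms of bidegree $(j,k)$. As a bilinear form on symmetric tensors, $\kappa_{j+k}/(j!\,k!)$ is a sum of Kronecker products $Q_{j_1,k_1}\otimes\dots\otimes Q_{j_r,k_r}$ with coefficients $\pm1/r$. The sum ranges over pairs of compositions of $j$ and $k$ with equally many parts. It has at most $2^{j+k}$ terms, each of norm at most $\psi^{j+k}$. The norm of a flattening of a symmetric tensor is attained on symmetric tensors, and $j!\,k!\le(j+k)!$, so the bound follows.
\end{proof}

Consider the normalized tensors
\[
K=\frac{\kappa_l}{l!\,B^l}\quad\text{and}\quad K=\frac{\chi_l}{l!\,B^l},\qquad 3\le l\le2n .
\]
Each has $\fl K\le1/8$. From $(dn/\omega)^{O(n)}$ samples we obtain, with high constant probability, symmetric estimates $\widehat K$ with $\|\widehat K-K\|_F\le\omega^{2n}$ (Appendix~\ref{app:cert}). We condition on this event, so $\fl{\widehat K}\le1$.

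\begin{definition}[Flat Vector]
A vector $u$ with $|u|\le1$ is \emph{flat} if $\fl{\widehat K[u^j]}\le\omega^j$ for every estimate $\widehat K$ and every $1\le j\le l-2$, where $l$ is the order of $\widehat K$.
\end{definition}

\subsection{A Flat Residual Gives a Certificate}\label{ssec:flat}

\begin{lemma}\label{lem:flat}
If some flat vector $u$ satisfies $w\cdot u\ge\rho^2/2$, then there is a polynomial certificate.
\end{lemma}

Flatness controls only finitely many moments, and $\E e^{\lambda u\cdot x}$ may be infinite. We therefore use clipped exponentials. Let $\mathrm{clip}(t)$ be the point of $[-n/10,n/10]$ nearest to $t$, and let $E_n(t)=\sum_{j\le n}t^j/j!$. The next claim is proved in Appendix~\ref{app:cert}.

\begin{claim}\label{clm:trunc}
If $\|Y\|_{2n}\le n/100$ and $s\in\{1/2,1\}$, then $\|E_n(sY)-e^{s\,\mathrm{clip}(Y)}\|_2\le2e^{-n}$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
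Define the polynomials
\[
\Lambda(\theta)=\sum_{l=1}^{2n}\frac{\kappa_l[\theta^l]}{l!},\qquad G(\theta)=\sum_{l=0}^{2n}\frac{\chi_l[\theta^l]}{l!},
\]
and the weight $W_\theta(x)=e^{\mathrm{clip}(\theta\cdot x)}$.

\emph{Step 1: $\Lambda$ and $G$ describe the tilted distribution.}
Let $\theta$ be $\lambda u$ or $\lambda u-\beta w$, where $0\le\lambda\le2\lambda_0$. For a normalized tensor $K$ of order $l\ge3$ and $0\le j\le l$, flatness gives
\[
|K[u^j,w^{l-j}]|\le2\,\omega^{\min(j,\,l-2)}\le2\,\omega^{j/3}.
\]
The binomial expansion and \eqref{eq:params} then give
\begin{equation}\label{eq:decay}
\frac{|\kappa_l[\theta^l]|}{l!},\ \frac{|\chi_l[\theta^l]|}{l!}\ \le\ 2B^l(\lambda\omega^{1/3}+\beta)^l\ \le\ 2\cdot400^{-l}\qquad(3\le l\le2n).
\end{equation}
The terms with $l\le2$ are bounded using $|\theta|\le3\lambda_0$, near-isotropy, and Lemma~\ref{lem:spectrum}. It follows that $|\Lambda(z\theta)|\le S$ and $|G(z\theta)|\le e^S$ for all complex $|z|\le200$.

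Put $Y=\theta\cdot x$. For $j\le2n$, the coefficients of $z^j$ in the entire functions $e^{\Lambda(z\theta)}$ and $e^{\Lambda(z\theta)}G(z\theta)$ are $\E[Y^j]/j!$ and $\E[\phi Y^j]/j!$. By Cauchy's estimate, for every $j$ the coefficients of these functions are at most $e^S200^{-j}$ and $e^{2S}200^{-j}$ in absolute value. In particular,
\[
\E Y^{2n}\le(2n)!\,e^S\,200^{-2n}\le(n/100)^{2n},
\]
so Claim~\ref{clm:trunc} applies. At $z=1$, the terms with $j>n$ contribute at most $e^{-n}$ to either series. Therefore
\begin{equation}\label{eq:tilt}
|\E W_\theta-e^{\Lambda(\theta)}|\le3e^{-n},\qquad
|\E[\phi W_\theta]-e^{\Lambda(\theta)}G(\theta)|\le3e^{-n}.
\end{equation}

\emph{Step 2: some strong tilt retains the signal.}
Let $k=\lceil L\rceil$, and let $g(\lambda)$ consist of the terms of $G(\lambda u)$ of degree at most $k$. By \eqref{eq:decay}, $|G(\lambda u)-g(\lambda)|\le400^{-k}$ on $[0,2\lambda_0]$. The extremal property of Chebyshev polynomials gives $|g(0)|\le6^k\max_{[\lambda_0,2\lambda_0]}|g|$. Since $g(0)=\E\phi\ge\gamma^3$, some $\lambda\in[\lambda_0,2\lambda_0]$ satisfies
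\[
|G(\lambda u)|\ge\gamma^36^{-k}-400^{-k}\ge\gamma^5 .
\]
Fix this $\lambda$, and write $W=W_{\lambda u}$ and $Z=e^{\Lambda(\lambda u)}\ge e^{-S}$. Errors of size $e^{-n/2}\le e^{-4S}Z$ are negligible compared with $\gamma^6Z/n$.

By Fact~\ref{fact:lc} and Cauchy--Schwarz, the event $|a|>2n$ contributes at most $e^{n/10}e^{1-n}\le e^{-n/2}$ to $\E[|a|W]$. Since $\phi=ha$, \eqref{eq:tilt} gives
\begin{equation}\label{eq:signal}
\E[|h|W]\ge\frac{\gamma^5Z-2e^{-n/2}}{2n}\ge\frac{\gamma^5Z}{3n}.
\end{equation}

\emph{Step 3: the tilt lies almost entirely in the cap.}
Let $\theta'=\lambda u-\beta w$. The function $\mathrm{clip}$ is non-decreasing and $1$-Lipschitz. Hence $W\le e^{4\beta L}W_{\theta'}\le e^LW_{\theta'}$ wherever $w\cdot x\le b$. Near-isotropy gives $\kappa_2[w,u]\ge w\cdot u-\rho^2/4\ge\rho^2/4$. Together with \eqref{eq:decay}, this yields
\[
\Lambda(\theta')-\Lambda(\lambda u)\le1-\beta\lambda\,\kappa_2[w,u]\le1-\beta\lambda_0\rho^2/4\le1-7L\sqrt{\lambda_0}.
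\]
As $h_+$ vanishes on the cap, \eqref{eq:tilt} gives
\begin{equation}\label{eq:off}
\E[h_+W]\le e^L\big(Ze^{1-7L\sqrt{\lambda_0}}+3e^{-n}\big)\le\frac{\gamma^5Z}{20n}.
\end{equation}

\emph{Step 4: the certificate.}
Since $h=2h_+-|h|$, the bounds \eqref{eq:signal} and \eqref{eq:off} give $\E[hW]\le-\gamma^5Z/(5n)$. Let $P(x)=E_n(\lambda u\cdot x/2)$. Claim~\ref{clm:trunc} and the bound $\sqrt W\le e^{n/20}$ imply $\E|P^2-W|\le e^{-n/2}$. Thus $\E[hP^2]\le-\gamma^5Z/(6n)$ and $\E P^2\le2Z$, so $P$ is a polynomial certificate.
\end{proof}

\subsection{A Non-Flat Residual Gives a Better Direction}\label{ssec:nonflat}

Let $\Gamma=\sqrt{2\log(4nd^{2n})}$ and $\sigma=\omega^2/(200n\Gamma)$. For an estimate $\widehat K$ of order $l$ and $1\le j\le l-2$, the procedure $\textsc{Contract}(\widehat K,j)$ does the following.
\begin{enumerate}
\item Draw independent $z_1,\dots,z_j\sim N(0,\sigma^2I)$ and set $M=\widehat K[z_1,\dots,z_{j-1}]$.
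\item By singular value decomposition, find tensors $U,V$ of positive order and unit Frobenius norm with $\langle M[z_j],U\otimes V\rangle=\fl{M[z_j]}$.
\item Let $r$ be the vector with $r\cdot z=\langle M[z],U\otimes V\rangle$ for all $z$. Return $r/|r|$.
\end{enumerate}

\begin{lemma}[Direction Improvement]\label{lem:improve}
Suppose that $|u|\le1$ and $u$ is not flat. Then for some $\widehat K$ and $j$, the output $e$ of $\textsc{Contract}(\widehat K,j)$ satisfies $e\cdot u\ge\omega/3$ with probability at least $d^{-O(n^4/\omega^4)}$.
\end{lemma}
\begin{proof}
Take $\widehat K$ for which flatness fails, and the least $j$ with $\fl{\widehat K[u^j]}>\omega^j$. We first analyze a shifted experiment in which $z_i=u+\sigma g_i$, with independent standard Gaussian vectors $g_i$.

Expand $M$ multilinearly. By the minimality of $j$ and repeated use of Lemma~\ref{lem:contract}, a term with $i$ Gaussian factors has expected norm at most $\omega^{j-1-i}(\sigma\Gamma)^i$. Hence
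\[
\E\fl{M-\widehat K[u^{j-1}]}\le(\omega+\sigma\Gamma)^{j-1}-\omega^{j-1}\le\omega^{j-1}(e^{\omega/100}-1)\le\omega^j/50 .
\]
With probability at least $4/5$, this norm is at most $\omega^j/10$. In that case
\[
\fl M\le2\omega^{j-1}\qquad\text{and}\qquad\fl{M[u]}\ge0.9\,\omega^j .
\]
The tensor $M$ has order at least $3$ and is independent of $g_j$. By Lemma~\ref{lem:contract} and Markov's inequality, $\fl{M[\sigma g_j]}\le\omega^j/10$ with conditional probability at least $4/5$. When both events occur,
\[
r\cdot u=\fl{M[z_j]}-\langle M[\sigma g_j],U\otimes V\rangle\ge0.7\,\omega^j,\qquad |r|\le\fl M\le2\omega^{j-1}.
\]
So $e\cdot u\ge\omega/3$ with probability at least $1/2$ in the shifted experiment.

Under the true distribution of $z_1,\dots,z_j$, the likelihood ratio of the shifted experiment has second moment $\exp(j|u|^2/\sigma^2)$. By Cauchy--Schwarz, the same event has true probability at least $\frac14\exp(-2n/\sigma^2)=d^{-O(n^4/\omega^4)}$.
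\end{proof}

\paragraph{Algorithm 1 (Guessing the Normal Vector).}
Compute $a$ and the estimates $\widehat K$, and set $v=0$. For at most $\lceil9/\omega^2\rceil$ steps, perform one of the following actions, chosen uniformly at random.
\begin{enumerate}
\item[(a)] Stop.
\item[(b)] Choose $(\widehat K,j)$ uniformly, let $e=\textsc{Contract}(\widehat K,j)$, and set $v\gets v+\omega e/3$.
\item[(c)] Let $e=-v/|v|$ and set $v\gets v+\omega e/3$.
\end{enumerate}
A step that would normalize the zero vector is skipped. At the end, output $v$.

\begin{proof}[Proof of Proposition~\ref{prop:winwin}]
Assume that there is no polynomial certificate, and let $u=w-v$. We claim that if $\rho<|u|\le1$, then with probability $d^{-\poly(\psi L)}$ the next step uses a direction with $e\cdot u\ge\omega/3$.

If $u$ is not flat, this follows from Lemma~\ref{lem:improve} and action (b). If $u$ is flat, Lemma~\ref{lem:flat} shows that $w\cdot u<\rho^2/2$. Then $-v\cdot u=|u|^2-w\cdot u>\rho^2/2$. Since $|v|\le2$, action (c) has $e\cdot u\ge\rho^2/4\ge\omega/3$.

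Such a step decreases $|u|^2$ by at least $\omega^2/9$. Initially $|u|=1$, so at most $9/\omega^2$ consecutive such steps lead to $|u|\le\rho$. The probability that the algorithm takes these steps and then stops is at least $d^{-\poly(\psi L)}$. All tensors have at most $d^{2n}$ entries, which gives the running time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{ssec:zoom}

A polynomial certificate can be found by an eigenvalue computation and then truncated. We verify this in Appendix~\ref{app:cert}.

\begin{lemma}\label{lem:eig}
If a $\gamma$-instance has a polynomial certificate, then in time $(dn)^{O(n)}$ one can find, with high constant probability, a function $T:\R^d\to[0,1]$ with $\E[hT]\le-n^{-O(n)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
A \emph{pass} starts with $\Omega_0=\R^d$ and has $N=\lceil\log_2(1/\gamma)\rceil+1$ rounds. Round $i=0,\dots,N-1$ works with the distribution conditioned on $\Omega_i$, whose marginal we call $\mu_i$.
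\begin{enumerate}
\item Change coordinates so that $\mu_i$ is $(\rho^2/4)$-isotropic.
\item Run the algorithm of Lemma~\ref{lem:eig}. Record its output, extended by zero outside $\Omega_i$, as a candidate.
\item Run Algorithm 1 to obtain $v$, and draw $b'$ uniformly from $[-4L-1,4L+1]$.
\item Record the indicator of $\Omega_i\cap\{v\cdot x>b'+0.1\}$ as a candidate.
\item Set $\Omega_{i+1}=\Omega_i\cap\{|v\cdot x-b'|\le0.1\}$.
\end{enumerate}
Conditional samples are obtained by rejection. We allow enough draws for a region of mass $\gamma$, and abandon the pass if they do not suffice.

We show inductively that, unless a good candidate has already been recorded, we can maintain
\begin{equation}\label{eq:inv}
\mu(\Omega_i)\le2^{-i},\qquad\E_\mu[h_-\mathbf 1_{\Omega_i}]\ge2\gamma-2i\gamma^2\ge\gamma,
\end{equation}
at a cost of a factor $d^{-\poly(\psi L)}$ in probability per round. Assume \eqref{eq:inv}. Since $\Omega_i$ is convex, the conditional distribution is a $\gamma$-instance. If it has a polynomial certificate, Step 2 records $T$ with $\E_\mu[hT]\le-\gamma n^{-O(n)}$.

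Otherwise, let $w,b$ describe the cap in the current coordinates. By Proposition~\ref{prop:winwin}, with probability $d^{-\poly(\psi L)}$ we have $|v-w|\le\rho$ and $|b'-b|\le0.05$. By Fact~\ref{fact:lc}, $|(v-w)\cdot x|\le0.05$ outside a set of $\mu_i$-measure at most $e^{2-5L}\le\gamma^3$. Apart from this set, $h\le0$ above the new band and $h\ge0$ below it. There are two cases.
\begin{itemize}
\item The integral of $h_-$ above the band, with respect to $\mu_i$, is at least $\gamma^2$. Then the candidate of Step 4 has $\E_\mu[hT]\le-\gamma(\gamma^2-\gamma^3)$.
\item That integral is less than $\gamma^2$. Then restricting to the band loses at most $\gamma^2+\gamma^3\le2\gamma^2$ of negative mass. The density of $v\cdot x$ under $\mu_i$ is at most $2$, so $\mu_i(\Omega_{i+1})\le0.4$. Hence \eqref{eq:inv} holds for $i+1$.
\end{itemize}
The two inequalities in \eqref{eq:inv} are incompatible for $i=N$. So, for a suitable $\tau=n^{-O(n)}$, a pass records a candidate with $\E[hT]\le-2\tau$ with probability at least $d^{-\poly(\psi L)}$.

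We run $d^{\poly(\psi L)}\log(2/\delta)$ independent passes. On fresh samples we estimate $\E[yT(x)]$ for every candidate to within $\tau/2$, and return the candidate with the smallest estimate.
\end{proof}

\section{Learning a Near-Optimal Halfspace from Certificates}\label{sec:learn}

We now carry out the reduction from learning to certification of~\cite{DKTZ20b,DKKTZ20}, with a perceptron update in place of online gradient descent.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps$ is small. Change coordinates so that $\bar x=(1,x)$ satisfies $I/2\preceq\E[\bar x\bar x^\top]\preceq2I$. Write $f=\sgn(\ell^*)$, where $\ell^*=\theta^*\cdot\bar x$ and $|\theta^*|=1$. Then $h\ell^*=|h||\ell^*|$, and for every affine $\ell$,
\begin{equation}\label{eq:excess}
\pr[\sgn(\ell(x))\ne y]-\opt=\E\big[|h|\,\mathbf 1\{\sgn(\ell)\ne f\}\big]=\E\big[(h\,\sgn(\ell))_-\big].
\end{equation}

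The algorithm maintains $\theta\in\R^{d+1}$, initially zero. Its hypothesis is the sign of $\ell=e\cdot\bar x$, where $e=\theta/|\theta|$, or $e=(1,0,\dots,0)$ if $\theta=0$. Choose a constant $c_0$ such that $\pr[|\ell|\le c_0\eps]\le\eps/2$ for every unit vector $e$. For each $s\in\{\pm1\}$, run Theorem~\ref{thm:cert} with $\gamma=\eps/8$ on the examples $(x,sy)$ conditioned on the convex set $R_s=\{s\ell>c_0\eps\}$. A side whose estimated mass is below $\eps/8$ is skipped. From the output $T_s$, form
\[
T=\frac{c_0\eps}{|\ell|}\,T_s\,\mathbf 1_{R_s}\in[0,1],\qquad g=\E[y\,T(x)\,\bar x].
\]
Let $\xi=c_0\eps^2\tau/4$ and $m=c_1\xi^4$, for a sufficiently small constant $c_1$. Compute an estimate $\hat g$ with $|\hat g-g|\le m$. If $e\cdot\hat g\le-\xi/2$ for one of the sides, set $\theta\gets\theta+\hat g$ and repeat. Otherwise, output $\sgn(\ell)$.

\emph{The output is near-optimal.} Suppose that the quantity in \eqref{eq:excess} exceeds $\eps$. Then $\E[(sh)_-\mathbf 1_{R_s}]\ge\eps/4$ for some $s$. That side has mass at least $\eps/4$ and gives a $2\gamma$-instance. Therefore
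\[
e\cdot g=\E[hT\ell]=c_0\eps\,\E[s\,h\,T_s\mathbf 1_{R_s}]\le-\xi,
\]
and the algorithm does not stop.

\emph{There are few updates.} At an update, $\xi/4\le|\E[hT\ell]|\le\sqrt{2\,\E[|h|T]}$. Applying \eqref{eq:anti} with $J=|h|T$ gives $\theta^*\cdot g=\E[|h|T|\ell^*|]\ge2m$. So each update increases $\theta^*\cdot\theta$ by at least $m$. Since $\theta\cdot\hat g\le0$ and $|\hat g|\le2$, it increases $|\theta|^2$ by at most $4$. After $t$ updates we have $tm\le2\sqrt t$, so $t\le4/m^2=\exp(\poly(\psi\log(1/\eps)))$.

We give each call and each estimate failure probability $cm^2$ and take a union bound. The total time is $d^{\poly(\psi\log(1/\eps))}$, and Fact~\ref{fact:kls} completes the proof.
\end{proof}

\section{A More Efficient Algorithm for Tsybakov Noise}\label{sec:tsy}

To prove Theorem~\ref{thm:tsy}, we use Theorem~\ref{thm:main} as a warm start. It lets us find a convex region whose mean lies on the target hyperplane, and inside that region the problem is homogeneous. In this section $\alpha$ is fixed, and the degrees of polynomial bounds may depend on it.

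\begin{fact}[{\cite[Theorem 5.2]{DKKTZ20}}]\label{fact:homog}
Suppose that the marginal is isotropic log-concave, the target is homogeneous, and the noise is $(\alpha,A)$-Tsybakov. With $\poly(d)(A/\eps)^{O(1/\alpha^2)}$ samples and time, one can find with probability $0.99$ a halfspace that disagrees with the target on mass at most $\eps$.
\end{fact}

We need two further statements, both proved in Appendix~\ref{app:tsy}.

\begin{lemma}\label{lem:centered}
Suppose that the marginal is log-concave, the target hyperplane contains its mean, and the noise is $(\alpha,A)$-Tsybakov. In time $\poly(dA/\eps)$, one can find with probability $0.9$ a halfspace that disagrees with the target on mass at most $\eps$.
\end{lemma}

\begin{lemma}\label{lem:extend}
Let $\mu$ be log-concave, let $\Omega$ be convex with $\mu(\Omega)\ge p/2$, and let $\ell,\ell^*$ be non-zero affine functions with $\E[\ell^*\mid\Omega]=0$. If their signs disagree with probability at most $cp^2\eps^2$ conditioned on $\Omega$, then they disagree with probability at most $\eps$ under $\mu$.
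\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tsy}]
For a set $R$, apply the Tsybakov condition with $t=(\mu(R)/2A)^{(1-\alpha)/\alpha}$. (The condition at $1/2$ guarantees that $t\le1/2$ and $A\ge1$.) It shows that $|h|>2t$ on at least half of $R$, so $\E[|h|\mathbf 1_R]\ge(\mu(R)/2A)^{1/\alpha}$. By \eqref{eq:excess}, excess error at most $(\eps/2A)^{1/\alpha}$ implies disagreement at most $\eps$ with $f=\sgn(\ell^*)$.

Theorem~\ref{thm:main} therefore gives, in time $d^{\polylog(A/p)}$, a halfspace $\sgn(\ell_1)$ that disagrees with $f$ on mass at most $p/10$. Each side of $\ell_1$ has mass at least $0.9p$, and its conditional disagreement is at most $1/9<1/e$. By Item 2 of Fact~\ref{fact:lc},
\[
\E[\ell^*\mid\ell_1\ge0]\ge0\ge\E[\ell^*\mid\ell_1\le0].
\]
Consider the regions $\{\ell_1\ge t\}$ as $t$ decreases from $0$ to $-\infty$, followed by the regions $\{\ell_1\le t\}$ as $t$ decreases from $\infty$ to $0$. The conditional mean of $\ell^*$ is continuous along this family, so it vanishes for some member $\Omega^*$. This region is convex and has mass at least $0.9p$. Conditioned on it, the noise is $(\alpha,2A/p)$-Tsybakov.

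Let $\eps'=(\eps/2A)^{1/\alpha}/3$. By Lemmas~\ref{lem:centered} and~\ref{lem:extend}, $N=\poly(dA/(p\eps))$ examples conditioned on $\Omega^*$ yield, with probability $0.9$, a halfspace whose disagreement with $f$ under $\mu$ is at most $\eps'$.

Since $\Omega^*$ is unknown, we draw $CN/p$ points and try each value of $\ell_1$ on them as a threshold, in both orientations. Regions of estimated mass below $p/2$ are discarded. With probability $0.99$, some remaining region differs from $\Omega^*$ on mass at most $p/(100N)$. Then $N$ examples from that region are within total variation distance $0.1$ of $N$ examples from $\Omega^*$.

We run the learner a constant number of times on every region, estimate the error of each output to within $\eps'$, and return the best one. With overall probability at least $0.9$, its excess error is at most $3\eps'$, so its disagreement with $f$ is at most $\eps$. Everything after the warm start takes time $\poly(dA/(p\eps))$.
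\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:cert}}\label{app:cert}

\subsection{Estimating the Tensors}

For $l\le2n$, each entry of $\kappa_l$ or $\chi_l$ is a fixed polynomial in the moments $\E[x^I]$ and $\E[y\,a(x)x^I]$, where $x^I$ denotes a monomial. This polynomial has $n^{O(n)}$ terms, with coefficients at most $n^{O(n)}$, and the degrees $|I|$ in each term sum to $l$. By Fact~\ref{fact:lc} and H\"older's inequality, both $x^I$ and $a(x)x^I$ have $L^2$ norm at most $(Cn)^{|I|+1}$. It therefore suffices to estimate each of the $d^{O(n)}$ moments to within $(\omega/dn)^{Cn}$. By Chebyshev's inequality, $(dn/\omega)^{O(n)}$ samples do so. The resulting tensors are symmetric.

\subsection{Proof of Claim~\ref{clm:trunc}}

If $|Y|\le n/10$, the difference is at most $\sum_{j>n}(n/10)^j/j!\le(e/10)^n\le e^{-n}$. If $|Y|>n/10$, both $|E_n(sY)|$ and $e^{s\,\mathrm{clip}(Y)}$ are at most $e^{n/10}(10|Y|/n)^n$. By hypothesis, this function has $L^2$ norm at most $e^{n/10}10^{-n}$. The total is at most $e^{-n}+2e^{n/10}10^{-n}\le2e^{-n}$. \qed

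\subsection{Proof of Lemma~\ref{lem:eig}}

Fix a basis of the polynomials of degree at most $n$ that is orthonormal in $L^2(\mu)$. It has at most $(d+1)^n$ elements, each of $L^4$ norm at most $(Cn)^n$. Apply Chebyshev's inequality to their pairwise products. With $(dn)^{O(n)}/\zeta^2$ samples, the empirical values of $\E P^2$ and $\E[yP^2]$ are, with high constant probability, accurate to within $(\zeta/10)\E P^2$ for all $P$ of degree at most $n$.

Minimizing the ratio of the two empirical forms is a generalized eigenvalue problem, which can be solved in the monomial basis. The minimizer $P$, normalized to have empirical second moment $1$, satisfies $\E P^2\le2$ and $\E[hP^2]\le-\zeta/2$. Let $M=16(Cn)^{4n}/\zeta$ and $T=\min(P^2/M,1)$. Then $\E(P^2-M)_+\le\E P^4/M\le\zeta/4$, so $\E[hT]\le-\zeta/(4M)$. Since $\zeta\ge e^{-n}$, the stated bounds follow. \qed

\section{Omitted Proofs from Section~\ref{sec:tsy}}\label{app:tsy}

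\subsection{Proof of Lemma~\ref{lem:centered}}

Fact~\ref{fact:homog} assumes exact isotropy, while we can only whiten approximately. We show that the approximately whitened examples, slightly shrunk, are close in total variation to a valid input.

Let $r\le1/(4d)$ be chosen below, and let $\iota=r^2/(20d)$. After empirical whitening with $\poly(d/\iota)$ samples, an example has the form $MX+m$. Here $X$ is exactly isotropic with log-concave density $F$, the target is homogeneous in $X$, and $\|M-I\|,|m|\le\iota$. We give the algorithm of Fact~\ref{fact:homog} the points $\Phi(X)=(1-r)(MX+m)$ with their labels. Let $F'$ be the density of $\Phi(X)$.

With probability at least $1-r$ we have $|X|^2\le d/r$. For such $x$, we can write $\Phi(x)=(1-r)x+rz$ with $|z|\le1/9$. Log-concavity and Item 4 of Fact~\ref{fact:lc} give
\[
F(\Phi(x))\ge F(x)^{1-r}F(z)^r\ge e^{-Crd}F(x)\ge e^{-Crd}(1-2rd)\,F'(\Phi(x)).
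\]
The last step uses that the Jacobian determinant of $\Phi$ is at least $1-2rd$. So $F$ and $F'$ are within total variation distance $O(rd)$.

The transformed target hyperplane passes within distance $\iota$ of the origin. Let $f_0$ be the homogeneous halfspace parallel to it, and let $\eta'$ be the transformed noise function. Define an ideal distribution with marginal $F$ and target $f_0$. Its noise is $\eta'$ where $F\le2F'$, and zero elsewhere. It satisfies the $(\alpha,2A)$-Tsybakov condition, so Fact~\ref{fact:homog} applies to it. The set $\{F>2F'\}$ and the slab between the two hyperplanes both have mass $O(rd)$. Hence the ideal and actual labeled distributions are within total variation distance $O(rd)$.

Let $N_0$ be the sample size in Fact~\ref{fact:homog} for accuracy $\eps/2$ and parameter $2A$, and take $r=c\eps/(dN_0)$. The two runs can be coupled to agree with probability $0.99$. Passing from the ideal distribution to the actual one changes the disagreement by at most $\eps/2$. \qed

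\subsection{Proof of Lemma~\ref{lem:extend}}

Let $\nu$ be $\mu$ conditioned on $\Omega$, and let $\eps_1\le cp^2\eps^2$ be the disagreement under $\nu$. Normalize $\ell$ and $\ell^*$ in $L^2(\nu)$. In suitable coordinates $\nu$ is isotropic, $\ell^*=x_1$, and $\ell=a_0+a_1x_1+a_2x_2$ with $a_0^2+a_1^2+a_2^2=1$. By Fact~\ref{fact:lc}, the density of $(x_1,x_2)$ is bounded below by a constant on the square $[-s,s]^2$, where $s=1/20$.

If $a_1\le0$, the signs disagree on at least half of this square, which is impossible for small $c$. So $a_1>0$. For each $x_2$, the signs then disagree on an interval of values of $x_1$ of length at least $\min(s,|a_0+a_2x_2|)$. Integrating over $x_2$ gives $|a_0|+|a_2|=O(\eps_1)$, and hence $\|\ell-\ell^*\|_{L^2(\nu)}=O(\eps_1)$.

Every affine $q$ satisfies $c'p\,\|q\|_2\le\|q\|_{L^2(\nu)}\le\sqrt{2/p}\,\|q\|_2$ for a universal $c'>0$. The lower bound is \eqref{eq:anti} with $J=\mathbf 1_\Omega$. Therefore $t=\|\ell-\ell^*\|_2/\|\ell^*\|_2=O(\eps_1p^{-3/2})$. Wherever the signs disagree, either $|\ell^*|\le\sqrt t\,\|\ell^*\|_2$ or $|\ell-\ell^*|>\sqrt t\,\|\ell^*\|_2$. By Fact~\ref{fact:lc} and Chebyshev's inequality, this has $\mu$-probability at most $C\sqrt t+t\le\eps$. \qed

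\end{document}
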